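# Optimal-Time Channel Allocation with Polylogarithmically Many Collisions per Player

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown number $N$ of anonymous agents share $K\ge N$ channels and interact only through collisions. They must settle on distinct channels whose total mean gain is within $\epsilon$ of the best possible, with probability $1-\delta$. Known algorithms either leave the learning to one agent, which is slow, or share it at a cost in collisions that grows with $K$ and with the difficulty of the instance. We show that neither price is necessary. Our algorithm divides the instance-dependent learning time among all agents, with no additive coordination overhead. It causes $O(\log^3K+\log K\log(1/\delta))$ collisions per agent on average, however small $\epsilon$ and the gaps between the means are. For every $N<K$, its worst-case time is optimal up to an absolute constant, even among centralized policies. The main tool is a test that lets the agents stay silent until a conversation is sure to settle a constant fraction of the undecided channels.**

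***Index Terms*—Multi-player bandits, Pure exploration, Collisions, Parallel speedup**

## I. Introduction

Suppose $N$ radios have to share $K$ channels of unknown quality. A radio that is alone on a channel obtains a sample of its gain. Radios that pick the same channel learn only that they collided. They have no identifiers and no controller, and they do not know $N$. Their common task is to occupy the best $N$ channels, one radio per channel. Two costs matter in such an ad hoc network: the time until the allocation is reached, and the number of collisions, each of which wastes energy.

Verma, Hanawal and Vaze [1, Thm. 1] bound both costs for their algorithm DLC. It takes $O(K\log(K/\delta)+H\log(KH/\delta))$ rounds, where $H$ is the complexity of finding the best $N$ channels with a *single* learner. It causes $O(NK\log(K/\delta))$ collisions. The collision bound does not depend on the means, because one player does all the learning. If all players learn, they have to compare estimates. Doing so at every level of accuracy makes the number of collisions unbounded as the gaps shrink.

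We improve both bounds at once. Our contributions are the following.

- We give an algorithm, Parallel Learning and Coordination (PLC), in which the sum $H$ is divided by $N$, apart from its largest term. No $\Omega(K)$ coordination cost is added. With $K=2N$ and constant gaps, PLC stops after $O(\log(K/\delta))$ rounds.
- PLC causes $O(N\log^3K+N\log K\log(1/\delta))$ collisions, whatever the means and the tolerance are. This is optimal up to the logarithmic factors.
- We prove matching lower bounds on time. With $m=\min(N,K-N)$, the worst-case sample complexity for every $N<K$ is
$$\Theta\Big(\frac KN\cdot\frac{m^2\log(eN/m)+m\log(1/\delta)}{\epsilon^2}\Big).$$
For $\epsilon=0$ and small $\delta$, PLC is also optimal up to a constant on each Bernoulli instance with distinct means in $[1/4,3/4]$.

The new ingredient is a rule for deciding when to talk. Each player compares her own arms with the quartiles of a small random set of undecided arms, which she samples herself. She reports each clear deviation only once. Few reports prove that the instance is hard enough to justify the time being spent. Many reports prove that a joint comparison will finish the task or settle an eighth of the undecided arms. So $O(\log K)$ joint comparisons suffice for any number of accuracy levels.

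### A. Related Work

The survey [2] covers multi-player bandits. Musical Chairs [3] needs a lower bound on the gap. SIC-MMAB [4] and the no-sensing algorithm of [5] explore in parallel. They exchange estimates of all undecided arms after every phase, so their signaling grows at least linearly in $K$ and also grows as the gap shrinks. DPE [6] has asymptotically optimal regret, but only its leader explores. The algorithms of [1], [4]–[6] all spend at least $K$ rounds on initialization. Recent work studies error exponents for symmetry breaking [7], [8], and identification of joint actions in a model without collisions [9].

The closest statistical results are centralized. Jun et al. [10] identify the top arms by pulling a batch of arms in each round, and for $\epsilon=0$ our time bound has the form of theirs. Zhou, Chen and Li [11] find the worst-case number of samples for $N\le K/2$. In that range the rate displayed above is theirs divided by $N$.

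In collaborative learning, agents exchange messages and never collide. Tao, Zhang and Zhou [12] prove gap-dependent lower bounds on the number of communication rounds. These do not limit us, since a silent round costs no collision. Karpov and Zhang [13] study communication-efficient identification under a fixed time budget. From them we take the idea of splitting the arms by a hash function and searching jointly for a cut-off.

We also use elimination [14], repeated discarding under an aggregate loss [11], collisions as bits [4], time-shared virtual channels [5], unary signals [6], parallel prefix sums [15], weighted-median selection [16] and limited independence [17].

*Organization of the paper:* Section II fixes the model. Section III presents and analyzes PLC, and Section IV gives lower bounds. Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Setup

We use the model of [1]. There are $K\ge2$ arms and $N\le K$ players, who run the same program with private randomness. They share a clock and the labels of the arms. They know $K$, a tolerance $\epsilon\in[0,1]$ and a confidence $\delta\in(0,1/2]$.

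In each round a player plays one arm or stays idle, as the non-leaders of DLC do. A player who is alone on arm $a$ observes an independent reward in $[0,1]$ from that arm's distribution, which has mean $\mu_a$. Players who share an arm observe only a collision, and each of them adds one to the collision count.

For the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_K$, and call the first $N$ the *top* arms. These indices are unrelated to the labels. We allow ties, provided $\epsilon>0$ or $\mu_N>\mu_{N+1}$.

**Definition 1.** *A policy is $(\epsilon,\delta)$-optimal with sample complexity $T$ and $C$ collisions if the following holds with probability at least $1-\delta$. By round $T$ the players have stopped for good on distinct arms, the means of these arms sum to at least $\sum_{a\le N}\mu_a-\epsilon$, and at most $C$ collisions have occurred.*

This implies the guarantee in [1, Def. 1]. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

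Let $\varphi(y)=\arcsin\sqrt y$ and $\theta_a=\varphi(\mu_a)$. For $a>N$ put $\Delta_a=\theta_N-\theta_a$. Then $\mu_N-\mu_a\le\Delta_a\le\pi/2$. For $N<K$ let $m=\min(N,K-N)$ and define

$$n^*=\frac{m^2\log(eN/m)+m\log(1/\delta)}{\epsilon^2},\qquad w_a=\min\Big\{\frac1{\Delta_a^{2}}\log\frac{K\log(8/\Delta_a)}{\delta},\ n^*\Big\},$$

$$W=w_{N+1}+\frac1N\sum_{a>N}w_a .$$

Division by zero gives $\infty$. For $N=K$ put $W=\log(K/\delta)$.

Write $\kappa=K/N$ and $\ell=\log(eN/\delta)$. Since $m\log(eN/m)\ge\log(eN)$, we have

$$n^*\ge \max(m^2,\,m\ell)/\epsilon^2,\qquad W=\Omega(\kappa\ell).\tag{1}$$

We need two concentration bounds. Let $\hat\mu_a$ be the average of $t$ samples of arm $a$, and let $\xi_a=|\hat\mu_a-\mu_a|$. For $y>0$ and fixed weights $c_a\in[0,1]$ with $\sum_ac_a\le u$,

$$\Pr\{|\varphi(\hat\mu_a)-\theta_a|>y\}\le2e^{-ty^2},\tag2$$

$$\Pr\Big\{\sum_ac_a\xi_a>y\Big\}\le2^ue^{-2ty^2/u}.\tag3$$

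For (2), Hoeffding [18, Thm. 1] bounds the probability that $\hat\mu_a$ lies beyond $p$ by $e^{-t\,\mathrm{kl}(p,\mu_a)}$, where $\mathrm{kl}$ is the Bernoulli divergence. Jensen's inequality gives
$$\mathrm{kl}(p,\mu)\ge-2\log\cos(\varphi(p)-\varphi(\mu))\ge(\varphi(p)-\varphi(\mu))^2.$$
For (3), Hoeffding's lemma and Jensen's inequality give $\mathbb Ee^{\lambda c_a\xi_a}\le(2e^{\lambda^2/(8t)})^{c_a}$. Multiply over $a$ and apply Markov's inequality with $\lambda=4ty/u$.

## III. A Parallel Algorithm

### A. PLC Algorithm

The parameters are
$$L=\lceil1024\log(K/\delta)\rceil,\quad r_0=\lceil2\log_2K\rceil,\quad \eta_r=2^{-r},\quad n_r=4^r(L+\lceil2\log r\rceil).$$
An arm is *active* until it is deleted, and $k$ denotes the number of active arms. A quantity is *public* if all players know it. The length of every operation is determined by public quantities, so the players stay synchronized.

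> **PLC: Parallel Learning and Coordination**
>
> Input: $K,\epsilon,\delta$
>
> 1. Learn $N$ and obtain a rank.
> 2. Divide the arms among the players.
> 3. For $r=1,2,\dots$, while $k>N$ and $n_r\le n^*$: sample each active arm $n_r$ times. If $r\le r_0$, hold a *Meeting*. Otherwise run *Watch*, and hold a *Meeting* only if it raises an alarm.
> 4. If $k>N$, trim the active set to $N$ arms.
> 5. Give one active arm to each player, who plays it forever.

*1) Ranking and signaling:* Four consecutive rounds form a *step*. An arm together with a position in the step is a *lane*, so there are $4K$ lanes. To receive a bit, a player plays an agreed lane. The sender plays that lane if and only if the bit is 1. Players with nothing to do stay idle.

The players first learn $N$ and obtain ranks $1,\dots,N$ (Lemma 1). The player of rank 1 is the *leader*. Three operations are then available.

- *Scan.* Every player supplies a nonnegative integer. She learns the total and the sum over lower ranks (Lemma 1). A scan can therefore count objects, number them, or broadcast a value.
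- *Mail.* In a mail round of range $G$, each player in turn gets $G$ steps on lane 1. She uses them to send a number $j\in\{0,\dots,G\}$ to the leader, or to receive one from her. The sender transmits a 1 in step $j$ only. The mail round lasts $O(NG)$ rounds. A nonzero message costs at most two collisions, and a zero message costs none.
- *Select.* If each active arm has a key in $\{0,\dots,G\}$, the players find the $j$-th largest key, for a public $j$ (Lemma 2).

*2) Dividing the arms:* Each active arm has one holder. The arm labeled $jN+c$, with $1\le c\le N$, first goes to the player whose rank is congruent to $c+f(j)$ modulo $N$. If $\kappa\le L$, then $f=0$. Otherwise $f$ is a uniformly random polynomial of degree less than $L$ modulo a fixed prime in $[K,2K]$. The leader draws it and broadcasts its coefficients in one scan.

The *capacity* $q$ is a public power of two that bounds the number of arms each player holds. It starts as the least power of two that is at least $\kappa$. The holders can sample every active arm $t$ times in $qt$ rounds without collisions. The following sub-routine lowers $q$ after deletions.

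> **Sub-routine: Balance**
>
> 1. While a scan shows that nobody holds more than $q/2$ arms, halve $q$.
> 2. While $q\le4L$ and $k\le Nq/8$, do the following. Use scans to number the *heavy* players (more than $q/2$ arms) and the *light* players (at most $q/4$ arms). Heavy player $j$ splits her excess over $q/2$ into two packets of at most $q/4$ arms. She sends them to light players $2j-1$ and $2j$ in turn, on lanes $2j-1$ and $2j$. Then halve $q$.

In line 2 there are at most $N/4$ heavy players and at least $N/2$ light ones, so the receivers exist. A packet lists labels and status bits in binary and takes $O(q\log K)$ steps.

*3) Elimination:* Iteration $r$ of line 3 of PLC is called *epoch* $r$. In it, the holder of each active arm $a$ computes $\hat\theta_a=\varphi(\hat\mu_a)$ from $n_r$ fresh samples. Some arms are declared *safe*; they remain active. The other active arms are *open*. Let $Z$ be the set of open arms and $z=|Z|$.

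> **Sub-routine: Meeting** (epoch $r$)
>
> 1. Use Select with keys $\lfloor\hat\theta_a/\eta_r\rfloor\le2^{r+1}$ to find $\tau_r$, the $N$-th largest estimate rounded down to a multiple of $\eta_r$.
> 2. Delete the arms with $\hat\theta_a<\tau_r-7\eta_r$. Declare safe those with $\hat\theta_a>\tau_r+3\eta_r$.
> 3. Erase all marks made by Watch. Compute $k$ and $z$ by scans, and run Balance.
> 4. If $r\ge r_0$ and $k>N$, deal new references.

References are dealt as follows. The holders of open arms are the *watchers*, and there are at most $z$ of them. The leader learns by mail how many open arms each one holds. She places these $z$ arms around a cycle in uniformly random order, without yet knowing their labels.

Let $L'=\min(L,z)$. The *references* of the $i$-th watcher are the arms in positions $i+1,\dots,i+L'$. The leader asks the holder of each such arm for its label, and then mails every watcher her list. This takes $O(K)$ mail rounds of range $K$, with $O(NL)$ nonzero messages in all. The $j$-th references of different watchers are distinct, so they can be sampled simultaneously.

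> **Sub-routine: Watch** (epoch $r>r_0$)
>
> 1. Each watcher samples each of her references $\lceil64n_r/L'\rceil$ times and applies $\varphi$ to the averages. Let $y^-$ and $y^+$ be the $\lceil L'/4\rceil$-th smallest and the $\lceil L'/4\rceil$-th largest of her results.
> 2. She marks an open arm $a$ that she holds as *high* if $\hat\theta_a>y^-+17\eta_r$. If $z\le4N$, she marks it as *low* if $\hat\theta_a<y^+-17\eta_r$. Marks last until the next meeting, and an arm may carry both.
> 3. She mails the leader her numbers of *new* high marks and *new* low marks.
> 4. The leader mails an alarm to everyone if at least $z-(k-N)$ arms are high or at least $k-N$ arms are low.

A high mark uses the *lower* quartile, and a low mark uses the *upper* one. This choice makes both outcomes of the test informative, even when different watchers see very different quartiles. An epoch with no new mark and no meeting causes no collision.

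*4) Trimming:* This phase runs in stages $s=1,2,\dots$. In stage $s$ each active arm is sampled $t_s=\lceil1024s^5n^*\rceil$ times. It receives the key $\lfloor G_s\hat\mu_a\rfloor$, where $G_s=\lceil4s^2m/\epsilon\rceil$. Safe and open arms are treated alike.

While $q>4L$, the stages are *local*. Each player who holds more than $q/2$ arms keeps the $q/2$ with the largest keys, and $q$ is halved. Once $q\le4L$, the players run Balance.

After that, while $k>N$, the stages are *global*. The $\max(N,\lceil k/2\rceil)$ arms with the largest keys are kept, and Balance is run. Select finds the cut-off. One scan counts the keys above it, and another numbers the tied arms so that exactly the required number are kept.

*5) Assignment:* Now $k=N$. Each holder keeps one arm. Scans number the surplus arms and the equally many empty-handed players. Empty-handed player $j$ listens on lane $j$ for $q$ blocks of $\lceil\log_2(K+1)\rceil$ steps. The label of surplus arm $j$ is sent to her in block $j\bmod q$. A holder's surplus arms have consecutive numbers, so she sends at most one label per block.

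### B. Analysis of PLC

**Theorem 1.** *For all $1\le N\le K$, $\epsilon\in[0,1]$ and $\delta\in(0,1/2]$, PLC is $(\epsilon,\delta)$-optimal with*
$$T(\mathrm{PLC})=O(W),\qquad C(\mathrm{PLC})=O\big(N\log^3K+N\log K\log(1/\delta)\big).$$

The proof rests on four lemmas, which are proved in the Appendix. Put
$$b_r=|\{a>N:\Delta_a\le38\eta_r\}|.$$

**Lemma 1.** *There is a protocol of $O(\log(K/\delta))$ rounds after which, with probability at least $1-\delta/4$, the players know $N$ and have distinct ranks $1,\dots,N$. On this event, a scan whose total is below a public bound $2^\beta$ takes $O(\beta+\log K)$ rounds and causes $O(N\beta)$ collisions.*

**Lemma 2.** *Select takes $O(G^2+G\log K)$ rounds and causes $O(N\log^2K)$ collisions.*

**Lemma 3.** *Given that ranking succeeds, the following hold for the elimination phase with probability at least $1-\delta/4$.*

*(a) No top arm is deleted.*

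*(b) No player starts with more than $L$ top arms, and $q<22k/N$ after every epoch.*

*(c) There are $O(\log K)$ meetings.*

*(d) If epoch $r$ ends with $k>N$, then $b_r\ge1$ and $k\le5N+4b_r$.*

**Lemma 4.** *Suppose the events of Lemmas 1 and 3 hold and trimming starts with $k$ arms. With probability at least $1-\delta/4$, it leaves $N$ arms whose total mean is within $\epsilon$ of the optimum. Apart from the iterations of Balance that halve $q$, it takes $O(n^*k/N+\kappa)$ rounds and causes $O(N\log^3K)$ collisions.*

*Proof of Theorem 1.* The events of the lemmas hold together with probability at least $1-\delta$. On them the final allocation is correct, by Lemma 3(a) or Lemma 4. If $N=K$, lines 3 and 4 are skipped and Lemma 1 gives the result. Let $N<K$.

*Coordination time.* Since $L=O(\ell+\log\kappa)$,
$$\min(L,\kappa)\log K\le\kappa\log N+L\log\kappa=O(\kappa\ell).\tag4$$
The polynomial $f$ has $O(L\log K)$ bits and is sent only if $L<\kappa$. Packets are sent only when $q\le\min(4L,2\kappa)$, and $q$ halves each time. So (4) bounds the time spent on both.

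The capacity is halved $O(\log(e\kappa))$ times, with $O(1)$ scans each time. These scans take $O(\log(e\kappa)\log K)=O(\kappa\ell)$ rounds. Ranking takes $O(\log(K/\delta))$ rounds. Assignment takes $O(\log K)$ rounds, because $q<22$ by then. By (1), all these terms are $O(W)$.

*Learning time.* Epoch $r$ spends $qn_r$ rounds on sampling active arms. Select and the remaining scans take $O(4^r+2^r\log K)=O(n_r)$ rounds. Watch and the dealing of references take $O(n_r+K^3)$ rounds. They occur only when $r\ge r_0$, and then $n_r\ge K^4$. So an epoch that starts with $k$ arms takes $O(n_rk/N)$ rounds.

Let $r^*$ be the first index with $n_{r^*}>n^*$, and let $r^*=\infty$ if $\epsilon=0$. Regard trimming as epoch $r^*$. The conclusion of Lemma 3(d) also holds at the start, since $b_0=K-N$. The learning time is therefore at most a constant times
$$\kappa+\sum_{r\le r^*}\min(n_r,n^*)\Big(\mathbf 1\{b_{r-1}\ge1\}+\frac{b_{r-1}}N\Big).\tag5$$
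Arm $a$ is counted in $b_{r-1}$ only if $2^r\le76/\Delta_a$. Since $n_{r+1}\ge4n_r$, the sum of $\min(n_r,n^*)$ over such $r\le r^*$ is $O(w_a)$. Moreover, $b_{r-1}\ge1$ exactly when arm $N+1$ is counted. Thus (5) is $O(W)$.

*Collisions.* Sampling causes none. Ranking and assignment cause $O(NL)$. The polynomial and all halvings of $q$ cause $O(NL\log K)$. Each of the $O(\log K)$ meetings causes a further $O(N\log^2K+NL)$. Trimming causes $O(N\log^3K)$.

It remains to count the messages of Watch. Between a meeting and the epoch of the next alarm, fewer than $z-(k-N)\le N$ high marks and fewer than $4N$ low marks are made. So fewer than $5N$ nonzero reports are sent, however many epochs pass. The epoch of the alarm adds at most $3N$ messages. Watch therefore causes $O(N\log K)$ collisions in all.

The total is $O(N\log^3K+NL\log K)$, which is the stated bound. ∎

Since $w_a\le n^*$, we have $W\le\kappa n^*$. Combining this with Theorem 2(a) below gives the worst-case rate.

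**Corollary 1.** *Let $N<K$, $0<\epsilon\le1/64$ and $\delta\le1/8$. The optimal worst-case sample complexity is $\Theta(Kn^*/N)$, for distributed and centralized policies alike. PLC attains it with the collision bound of Theorem 1.*

### C. PLC versus DLC

DLC runs KL-LUCB with tolerance $\epsilon/N$. The result it invokes [19, Thm. 3] is expressed through the Chernoff information $d^*$. The complexity supported by the proof in [1] is therefore
$$H=\sum_ah_a,\qquad h_a=\frac1{\max\{d^*(\mu_a,c),\ \epsilon^2/(2N^2)\}},\qquad c=\frac{\mu_N+\mu_{N+1}}2 .$$
The printed statement has $\epsilon$ in place of $\epsilon/N$, and that version cannot hold. For $N=K/2$ and fixed small $\epsilon,\delta$ it gives $O(K\log K)$ rounds, whereas Corollary 1 requires $\Omega(K^2)$.

Chernoff information is at most twice the Bhattacharyya distance. So for $a>N$ with $\Delta_a\le1$ we have $d^*(\mu_a,c)\le-2\log\cos\Delta_a\le2\Delta_a^2$. Hence $\Delta_a^{-2}\le1+2/d^*(\mu_a,c)$ for all $a>N$. Also $n^*\le N^2\ell/\epsilon^2$. Together these give
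$$W=O\Big(\Big(\frac{K+H}N+\max_ah_a\Big)\log\frac{K(1+H)}\delta\Big).$$
Thus $K+H$ is divided by $N$, apart from the largest term of $H$. At the same time, the factor $K$ in the collision bound of DLC is replaced by at most $\log^2K$.

## IV. Lower Bounds

A *centralized* policy knows $N$, samples up to $N$ distinct arms per round, and sees every reward. It can simulate any distributed policy.

**Theorem 2.** *Let $N<K$ and $\delta\le1/8$, and consider a centralized policy on Bernoulli arms.*

*(a) Let $0<\epsilon\le1/64$. If the policy is $(\epsilon,\delta)$-optimal with sample complexity $T$ on all instances with distinct means, then $T=\Omega(Kn^*/N)$.*

*(b) Suppose that on every instance with distinct means, the policy stops on the top arms with probability at least $1-\delta$. On each such instance with means in $[1/4,3/4]$, its sample complexity for $\epsilon=0$ satisfies*
$$T=\Omega\Big(\Big(\Delta_{N+1}^{-2}+\frac1N\sum_{a>N}\Delta_a^{-2}\Big)\log\frac1\delta\Big).$$

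The bound in (b) is $\Omega(W)$ whenever $\delta\le1/(K\log(8/\Delta_{N+1}))$.

*Proof.* Let $\sigma_a$ count the samples of arm $a$ in the first $T$ rounds. Then $\sigma_a\le T$ and $\sum_a\sigma_a\le NT$. For an event $E$ determined by these rounds, the change-of-measure inequality [20, Lemma 1] states
$$\mathrm{kl}(P_\mu(E),P_{\mu'}(E))\le\sum_a\mathbb E_\mu[\sigma_a]\,\mathrm{kl}(\mu_a,\mu'_a).\tag6$$
By convexity, (6) may be averaged over triples $(\mu,\mu',E)$. We use $\mathrm{kl}(x,y)\le10(x-y)^2$ for $x,y\in[1/8,7/8]$.

(a) The law of the first $T$ rounds is continuous in the means, so the guarantee extends to instances with ties. Put $\gamma=16\epsilon/m$ and $g=\lfloor K/m\rfloor\ge2$. Fix disjoint groups $J_1,\dots,J_m$ of $g$ arms each. Choose $s_i\in J_i$ uniformly and independently, and let $S=\{s_1,\dots,s_m\}$. Arms outside $S$ have mean $1/2$.

If $N\le K/2$, give $S$ the mean $1/2+\gamma$ and let $\hat S$ be the allocated set. Otherwise give $S$ the mean $1/2-\gamma$ and let $\hat S$ be the complement of the allocated set. If no valid allocation is reached by round $T$, let $\hat S$ be a fixed set of size $m$. Success implies $|S\setminus\hat S|\le m/16$. Write $P$ for the law of this experiment.

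First compare $P$ with the instance whose means are all $1/2$. There $S$ is independent of the run. So $|S\setminus\hat S|\le m/16$ has probability at most $8/15$ by Markov's inequality, and $S$ receives at most $NT/g$ samples in expectation. By (6), $\mathrm{kl}(8/15,1-\delta)\le10\gamma^2NT/g$. Hence
$$T=\Omega\big(\kappa m\log(1/\delta)/\epsilon^2\big).\tag7$$

Next let $E_i$ be the event that $\hat S\cap J_i=\{s_i\}$ and that $J_i$ receives at most $16NT/m$ samples. On success, at most $m/8$ groups violate the first condition. At most $m/16$ groups violate the second. So some $i$ has $P(E_i)\ge\frac78\cdot\frac{13}{16}>\frac23$.

Let $P'$ be the same experiment with the mean of $s_i$ reset to $1/2$. Under $P'$ the run is independent of $s_i$, so $P'(E_i)\le1/g$. By (6), $\mathrm{kl}(2/3,1/g)\le10\gamma^2T$, which gives
$$T=\Omega(m^2\log g/\epsilon^2).\tag8$$

Now halt the policy just before its samples from $J_i$ would exceed $16NT/m$. This does not affect $E_i$. Applying (6) from $P'$ to $P$ gives $\mathrm{kl}(1/2,2/3)\le160\gamma^2NT/(mg)$, so
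$$T=\Omega(\kappa m^2/\epsilon^2).\tag9$$

If $N\le K/2$, then $\log(eN/m)=1$, and (7) and (9) prove the claim. Otherwise $\kappa<2$ and $\log(eN/m)=O(\log g)$, and (7) and (8) prove it.

(b) For $a>N$, raise $\mu_a$ to just above $\mu_N$. Apply (6) to the event of stopping on the original top arms by round $T$. Letting the new mean decrease to $\mu_N$ gives $\mathrm{kl}(1-\delta,\delta)\le10\Delta_a^2\,\mathbb E_\mu[\sigma_a]$. Now use $\sigma_{N+1}\le T$ and $\sum_a\sigma_a\le NT$. ∎

An elementary argument shows that order $N$ collisions are needed. Let $\epsilon=0$ and $\delta\le1/8$, and let the means be distinct. Fix each player's coins and reward sequences in advance. A player who never collides acts as she would if $N=1$, and that solo run ends on the best arm with probability at least $7/8$. By Markov's inequality, at most $N/4$ solo runs fail with probability at least $1/2$. Only one player can have the best arm. So with probability at least $3/8$, at least $3N/4-1$ players collide.

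## V. Conclusion

Anonymous players can reach an optimal allocation at the centralized worst-case rate with polylogarithmically many collisions per player. This holds for every $N<K$, and the collision bound does not depend on the gaps or the tolerance. Our guarantees concern orders of growth, and the constants have not been tuned for practice. We leave open whether $O(W)$ rounds are possible with a constant number of collisions per player.

## VI. Appendix

**Proof of Lemma 1.** *Names.* Let $M=2^D$ with $2K\le M<4K$. The players run Musical Chairs [3] on $M$ lanes for $\lceil\log_2(4K/\delta)\rceil$ steps. An unnamed player tries a uniformly random lane. If she is alone, she takes it as her name and keeps playing it. The others occupy fewer than $M/2$ lanes, so each attempt succeeds with probability at least $1/2$. All players thus obtain distinct names with probability at least $1-\delta/4$. The rest is deterministic.

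*The tree.* View the $M$ possible names as the leaves of a complete binary tree, and give each internal node its own lane. A *fork* is a node with a name in use below each child. The forks and the used leaves form a reduced tree, in which a node's parent is the nearest fork above it. Each player hosts her own leaf and will host at most one fork.

Hosts are chosen level by level. Every nonempty subtree has a *head*, who hosts its highest reduced node, and a *reserve*, who hosts no fork. At a leaf, the owner has both roles.

To process a node, the heads of its two children play its lane in one step, and the reserves do so in the next. They all learn whether it is a fork. If it is not, their roles carry over. If it is, the left reserve hosts it and becomes the head, and the right reserve remains the reserve. The two old heads record the fork as the parent of their nodes.

Each edge of the reduced tree gets one of seven colors when it is created. A player is an endpoint of at most four edges. So a new edge shares a player with at most six others, and some color is free. The two endpoints agree on it by exchanging $O(1)$ bits on the lane of the fork, left edge first. An edge with the same host at both ends needs no transmission. Each level takes $O(1)$ steps, so the tree is built in $O(D)$ steps.

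*Scan.* A *tick* consists of seven steps. An edge is used in the step of its color, on the lane of its upper node. Two simultaneous transmissions then never share a player or a lane.

Subtree sums move up, least significant bit first. The two edges below a fork of height $h$ carry bit $i$ in tick $h+i$. Any lower fork has received bit $i$ from both of its children in an earlier tick. So it can compute bit $i$ of its own sum in time, by addition with carry.

Offsets then move down, starting with 0 at the root. A fork sends its offset to its left child. To its right child it sends its offset plus the left child's sum. A fork of height $h$ sends bit $i$ in tick $D-h+i$, which is after it has received that bit. A third pass sends the total down in the same way.

Each leaf now knows the total and the sum over smaller names. The scan takes $3(D+\beta)$ ticks and sends $3\beta$ bits over each of $2N-2$ edges. A scan with all inputs equal to 1 yields $N$ and the ranks. ∎

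**Proof of Lemma 2.** If $G\le K^3$, use binary search. Each of its $O(\log(G+1))$ comparisons is one scan that counts the keys above a given value.

If $G>K^3$, maintain a public interval that contains the answer, and call the keys inside it *live*. Each player mails the leader the number of her live keys and their median. The leader mails back a median $y$ of these medians, weighted by the numbers. At least a quarter of the live keys are at most $y$, and at least a quarter are at least $y$.

Two scans count the keys that are greater than $y$ and the keys that are at least $y$. Either $y$ is the answer, or the interval is cut at $y$ and loses at least a quarter of its live keys. So there are $O(\log K)$ iterations, each with $O(N\log K)$ collisions. The time is $O(NG\log K)=O(G^2)$. ∎

**Proof of Lemma 3.** Call an estimate of $\theta_a$ in epoch $r$ *accurate* if its error is at most $\eta_r$.

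*Step 1: the effect of a meeting.* For every arm $a$ and every $r$, draw in advance the $n_r$ rewards that define $\hat\theta_a$ in epoch $r$, whether or not they will be used. By (2), all these estimates are accurate except with probability
$$\sum_r2Ke^{-L}r^{-2}\le4Ke^{-L}.$$
Assume that they are. Define $\tau_r$ from the estimates of all $K$ arms, so that $\theta_N-2\eta_r\le\tau_r\le\theta_N+\eta_r$. Let $A_r$ be the set of all arms whose estimate in epoch $r$ is at least $\tau_r-7\eta_r$. Then
$$\{a:\theta_a\ge\theta_N-5\eta_r\}\subseteq A_r\subseteq\{a:\theta_a\ge\theta_N-10\eta_r\}.\tag{10}$$
In particular, $A_{r+1}\subseteq A_r$.

By induction, the active set before a meeting in epoch $r$ contains $A_r$, and so it contains the arms with the $N$ largest estimates. The meeting therefore computes this same $\tau_r$ and leaves exactly $A_r$ active. This proves (a), and it proves (d) for epochs with a meeting.

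A safe arm has $\theta_a>\theta_N$, and a meeting makes every arm with $\theta_a>\theta_N+5\eta_r$ safe. Hence $Z$ consists of $u:=k-N$ non-top arms and $v:=z-u$ top arms, one of which is arm $N$.

*Step 2: loads.* The sets $A_r$ do not depend on $f$, and at most $K$ of them are distinct. Let $A$ be one of them or the set of top arms. We claim that each player initially holds at most $\max(L,11|A|/N)$ arms of $A$. This is trivial if $\kappa\le L$.

Otherwise the values $f(j)$ are $L$-wise independent, and each has any given residue modulo $N$ with probability at most $2/N$. A player receives at most one arm for each $j$. So her number $X$ of arms of $A$ is a sum of $L$-wise independent indicators, with mean at most $\nu=2|A|/N$. For an integer $x>\max(L,11|A|/N)$, the moment argument of [17] gives
$$\Pr\{X\ge x\}\le\frac{\mathbb E\binom XL}{\binom xL}\le\frac{\nu^L/L!}{(x/L)^L}\le\Big(\frac{e\nu}x\Big)^L\le2^{-L}.$$
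The claim thus holds for all players and all these sets, except with probability $K(K+1)2^{-L}$. It gives the first part of (b).

If Balance ends with $q\le4L$, then $q<8k/N$ by its stopping rule. If it ends with $q>4L$, no arm has ever moved, and some player holds more than $q/2>L$ arms of $A_r$. The claim then gives $q<22k/N$. Neither $q$ nor $k$ changes between meetings, so (b) follows.

*Step 3: quartiles.* Let $Q(\alpha)$ be the $\lceil\alpha z\rceil$-th smallest value of $\theta$ on $Z$. Consider the four subsets of $Z$ given by
$$\theta<Q(1/8),\qquad\theta>Q(7/8),\qquad\theta\le Q(1/2),\qquad\theta\ge Q(1/2).$$
The first two have at most $z/8$ elements each, and the last two have at least $z/2$ each.

Given the past, a watcher's references form a uniformly random $L'$-subset of $Z$. We require that each of the four sets has the same share of her references as of $Z$, up to $1/16$. This is certain if $L'=z$. Otherwise it fails with probability at most $8e^{-L/128}$, by Hoeffding's inequality for sampling without replacement [18, Sec. 6]. We impose the requirement on the first $K$ deals, at a total cost of $8K^2e^{-L/128}$. Step 4 shows that no further deals occur.

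We also require that, in every epoch, fewer than $L'/16$ of each watcher's reference estimates are inaccurate. Put $L_r=n_r\eta_r^2\ge L'$. By (2) and a union bound over subsets, this fails for one watcher in epoch $r$ with probability at most
$$2^{L'}\big(2e^{-64L_r/L'}\big)^{L'/16}\le e^{-2L_r}.$$
The sum over watchers and epochs is at most $2Ke^{-2L}$. All the failure probabilities so far add up to at most $16K^2e^{-L/128}\le\delta/4$.

Under these requirements, fewer than $L'/4$ of a watcher's reference estimates lie below $Q(1/8)-\eta_r$. More than $L'/4$ of them are at most $Q(1/2)+\eta_r$. The symmetric statements hold at the upper end. Hence every watcher has
$$Q(1/8)-\eta_r\le y^-\le Q(1/2)+\eta_r,\qquad Q(1/2)-\eta_r\le y^+\le Q(7/8)+\eta_r.\tag{11}$$

*Step 4: an alarm brings progress.* Suppose an alarm is raised in epoch $r$. Every current mark was made in an epoch $r'\le r$ with the same set $Z$, and $\eta_{r'}\ge\eta_r$. By (11), every high arm has $\theta_a>Q(1/8)+15\eta_r$, and every low arm has $\theta_a<Q(7/8)-15\eta_r$.

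Suppose $v$ arms are high. Only $v-1$ arms of $Z$ precede arm $N$, so $\theta_N>Q(1/8)+15\eta_r$. By (10), the meeting deletes all arms of $Z$ with $\theta\le Q(1/8)$. There are at least $z/8$ of them.

Suppose instead that $u$ arms are low, and let $a^\circ$ be the best non-top arm of $Z$. Only $u-1$ arms of $Z$ follow it, so $\theta_{a^\circ}<Q(7/8)-15\eta_r$. There are two cases.

- If $\theta_{a^\circ}<\theta_N-10\eta_r$, the meeting deletes all non-top arms and elimination ends.
- Otherwise $Q(7/8)>\theta_N+5\eta_r$. Then all arms of $Z$ with $\theta\ge Q(7/8)$ become safe, and there are at least $z/8$ of them.

So each alarm ends elimination or reduces $z$ to at most $7z/8$. Together with the first $r_0$ meetings, this proves (c). It also shows that there are at most $K$ deals.

*Step 5: silence certifies difficulty.* Suppose epoch $r>r_0$ has no alarm. Then some top arm $a\in Z$ is not high. By (11),
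$$\theta_N\le\theta_a\le y^-+18\eta_r\le Q(1/2)+19\eta_r .$$

If $z>4N$, at least $z/2-N>z/4$ non-top arms of $Z$ have $\theta\ge Q(1/2)$. Their gaps are at most $19\eta_r$, so $b_r>z/4$.

If $z\le4N$, some non-top arm of $Z$ is not low. By (11) it has $\theta\ge Q(1/2)-19\eta_r$. Its gap is at most $38\eta_r$, so $b_r\ge1$.

In both cases $b_r\ge1$ and $k\le N+z\le5N+4b_r$. This completes (d). ∎

**Proof of Lemma 4.** *Witnesses.* We track a set $V$ of $N$ active arms, which initially are the top arms. In each stage, let $F$ be the set of dropped witnesses. Replace them by a set $B$ of equally many kept non-witnesses, chosen to have the smallest errors $\xi_a$. In a local stage, do this separately for each player.

No arm moves before the local stages end. During them, player $i$ therefore has a fixed number $N_i\le L<q/4$ of witnesses, by Lemma 3(b). If she drops any arm, she keeps more than $q/4$ non-witnesses, so replacements exist. In a global stage at least $N$ arms are kept, so replacements exist there too. If moreover $k>4N$, more than $k/4$ non-witnesses are kept.

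In all cases $|F|=|B|\le m$. Each replacement has a key at least as large as that of the arm it replaces. So in stage $s$ the total mean of $V$ falls by at most
$$\sum_{a\in F}\xi_a+\sum_{a\in B}\xi_a+\frac m{G_s}.\tag{12}$$

*Errors.* Condition on the past. Put $y_s=\epsilon/(8s^2)$ and $\Gamma=m\log(eN/m)+\log(1/\delta)$, so that $t_sy_s^2/m\ge16s\Gamma$.

Let $U$ be the active set if the stage is global and $k\le4N$, and let $U=V$ otherwise. By (3), every $m$-subset of $U$ has total error at most $y_s$, except with probability
$$(4eN/m)^m\,2^m\,e^{-32s\Gamma}\le e^{-5s\Gamma}.$$
This bounds the first sum in (12). In a global stage with $k\le4N$ it also bounds the second.

In all other stages $K>2N$, so $m=N$. The errors chosen for $B$ are on average no larger than those of all the kept non-witnesses they were chosen from. Hence $\sum_{a\in B}\xi_a\le\sum_ac_a\xi_a$, with the following weights on the active arms:

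- $c_a=4N_i/q$ for the arms of player $i$ in a local stage;
- $c_a=4N/k$ in a global stage.

These weights are fixed before the stage, lie in $[0,1]$, and sum to at most $4m$. By (3), the weighted sum exceeds $y_s$ with probability at most $16^me^{-8s\Gamma}\le e^{-5s\Gamma}$.

Since $e^{-\Gamma}\le\delta/e$, the failure probabilities of all stages sum to less than $\delta/4$. If no failure occurs, (12) is at most $2y_s+\epsilon/(4s^2)=\epsilon/(2s^2)$. The total loss is then less than $\epsilon$. At the end the active set is $V$.

*Cost.* The capacity starts at $O(k/N)$, where $k$ is the initial number of arms. A local stage halves it. A global stage that is not the last halves the number of arms, rounding up, and Balance then brings $q$ below eight times the average load. So stage $s$ has capacity $O(2^{-s}k/N)$, and there are $O(\log(e\kappa))$ stages. Sampling takes
$$O\Big(\frac kN\,n^*\sum_ss^52^{-s}\Big)=O(n^*k/N)$$
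rounds.

By Lemma 2 and (1), Select and the scans of stage $s$ take
$$O(G_s^2+G_s\log N+G_s\log\kappa)=O(t_s+\log^2\kappa)$$
rounds. The first term is of no larger order than the sampling time of the stage. The second sums to $O(\kappa)$ over all stages. Each of the $O(\log K)$ stages causes $O(N\log^2K)$ collisions. ∎

## References

[1] A. Verma, M. K. Hanawal, and R. Vaze, "Distributed algorithms for efficient learning and coordination in ad hoc networks," in *WiOpt*, 2019.

[2] E. Boursier and V. Perchet, "A survey on multi-player bandits," *JMLR*, vol. 25, 2024.

[3] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits – a musical chairs approach," in *ICML*, 2016.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

[5] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," in *COLT*, 2022.

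[6] A. Proutiere and P.-A. Wang, "An optimal algorithm for multiplayer multi-armed bandits," arXiv:1909.13079, 2019.

[7] R. Zhang, H. Miyamoto, R. Combes, and S. Yang, "An efficient synchronization scheme for distributed bandits," arXiv:2611.09806, 2026.

[8] R. Zhang, R. Combes, and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[9] L. Xu, J. Nguyen, and W. Chang, "The price of decentralization in top-K arm identification," arXiv:2608.22120, 2026.

[10] K.-S. Jun, K. Jamieson, R. Nowak, and X. Zhu, "Top arm identification in multi-armed bandits with batch arm pulls," in *AISTATS*, 2016.

[11] Y. Zhou, X. Chen, and J. Li, "Optimal PAC multiple arm identification with applications to crowdsourcing," in *ICML*, 2014.

[12] C. Tao, Q. Zhang, and Y. Zhou, "Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits," in *FOCS*, 2019.

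[13] N. Karpov and Q. Zhang, "Communication-efficient collaborative best arm identification," arXiv:2208.09029, 2022.

[14] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

[15] R. E. Ladner and M. J. Fischer, "Parallel prefix computation," *J. ACM*, vol. 27, 1980.

[16] E. L. G. Saukas and S. W. Song, "Efficient selection algorithms on distributed memory computers," in *ACM/IEEE Supercomputing*, 1998.

[17] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, 1995.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] E. Kaufmann and S. Kalyanakrishnan, "Information complexity in bandit subset selection," in *COLT*, 2013.

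[20] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, vol. 17, 2016.
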